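# Composing Two Quantitative Strategy Templates Can Require Exponentially Many Counters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how many quantitative strategy templates (QaSTels) must run side by side to enforce a conjunction of mean-payoff objectives. Each QaSTel reads one counter, whose weight function may be chosen freely. On the finite-memory winning region, the family must be non-blocking and winning for all large initial credits, and it must admit each finite-memory winning strategy for some credit. Anand et al. showed that one QaSTel suffices for one objective. We prove that (i) two objectives can require $2^{n-1}+1$ QaSTels, in a game with $2n+3$ nodes and weights up to $2^n$. This game has $N=2^n$ positional strategies, and for two objectives $N+1$ QaSTels always suffice. (ii) For a fixed number $k$ of objectives and a tolerated loss of $\varepsilon$ times the largest weight, $O((|V|/\varepsilon)^{k-1})$ QaSTels suffice, and the exponent of $1/\varepsilon$ is optimal. (iii) An exponential lower bound persists for templates with finite memory and arbitrary Boolean combinations of threshold tests, provided that they keep both energy levels bounded from below.

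## 1 Introduction

Games on weighted graphs are a standard model for controllers that manage resources against an adversarial environment. In cyber-physical systems, such a controller should leave room for preferences that become known only at runtime. The *quantitative strategy templates* (QaSTels) of Anand, Nayak, Raha, Sağlam and Schmuck [1] achieve this with one counter and one threshold per edge: an edge may be taken whenever the counter has reached its threshold. For a single mean-payoff objective, the optimal QaSTel is winning and admits every finite-memory winning strategy.

For several objectives, Anand et al. compute a single strategy instead of a template. They attribute the difficulty of composing QaSTels to the fact that winning may need infinite memory. This leaves open what happens where finite memory suffices. One might hope to keep one QaSTel per objective, retune the thresholds, and allow the edges on which all of them agree.

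As an example, consider a robot that repeatedly trades two resources at one of two stations. At the first, it chooses between the updates $(4,-3)$ and $(-4,1)$. At the second, the rates are better, namely $(4,-1)$ and $(-4,3)$, but the environment chooses. The robot needs the first station when exactly one resource is scarce, and the second when both are moderately low. It wins with finite memory, yet no two QaSTels yield a non-blocking, winning and permissive template. We show that this effect can be amplified exponentially.

We call a family of QaSTels with these three properties a *composition*. The properties refer to the finite-memory winning region and to sufficiently large credits (Definition 1). Our contributions are the following. (i) We construct two-objective games with $2n+3$ nodes and weights up to $2^n$ in which every composition has at least $2^{n-1}+1$ members, whatever weight functions they use. (ii) We extend the bound to $k$ objectives and to compositions that may lose a small amount of mean payoff. In particular, $2^{k-1}$ QaSTels can be necessary with $O(k)$ nodes and constant weights. (iii) We prove that compositions always exist. Our upper bounds are tight within a factor of two for two objectives, as a function of the number of positional strategies, and have the optimal exponent in the tolerated loss for every fixed $k$. (iv) We show that finite memory and Boolean guards do not remove the exponential growth, as long as the energy levels must stay bounded from below. All proofs are in the appendix.

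**Related Work.** Permissive strategy templates for $\omega$-regular objectives are composed by conjunction, followed by conflict resolution [2]. This approach has recently been extended to concurrent games [3]. Avni et al. [4] instead schedule independently designed policies for $\omega$-regular objectives on graphs. We know of no earlier bounds on the number of QaSTels needed for a conjunction.

Under finite memory, multi-mean-payoff games coincide with multi-energy games with unknown initial credit [5]. The closest lower bound is due to Chatterjee, Randour and Raskin [6], who show that winning these games can require exponential memory. A memory bound does not bound the number of counters, since one counter already stores unboundedly many values. Our Theorem 3 charges only for modes and tests, and gives the counter values for free. Supervision of Petri nets by monitors also uses conjunctions of linear constraints, and is known to be limited to convex legal sets [7]. In our setting no legal set is prescribed, so the lower bound must handle every choice of one.

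Several ingredients come from elsewhere. Scalarizing vector payoffs goes back to Blackwell [8] and underlies the hyperplane technique for mean-payoff and energy games [9,10]. Polyhedral invariants occur in Bárány's balancing games [11]. Ladders of minima and maxima with exponentially many linear pieces are used by Allamigeon et al. [12], and the iterated tent map by Telgarsky [13].

## 2 Preliminaries

We write $[a;b]=\{a,\dots,b\}$, $\mathbf e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector. Vectors are compared coordinatewise.

**Games.** A game graph $G=(V,E)$ has finitely many nodes $V=V_0\uplus V_1$, each with an outgoing edge. Player $i$ moves at $V_i$, and $E_0$ is the set of edges leaving $V_0$. A *play* is an infinite path. Strategies, finite-memory strategies and positional strategies are defined as in [1]. They belong to Player 0 unless stated otherwise.

**Objectives.** Let $w:E\to\mathbb Z^k$ be a weight function with largest absolute entry $W\ge1$. Weight functions extend additively to finite paths. For a play $\rho$, let $\mathrm{mp}_i(\rho)$ be the limit superior of the average $w_i$-weight of its prefixes. The play is *winning* if $\mathrm{mp}_i(\rho)\ge0$ for all $i$.

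**Finite-Memory Winning Region.** Let $U$ be the set of nodes from which Player 0 wins with finite memory. We assume $U\ne\emptyset$. By storing the initial node, a single finite-memory strategy wins from all of $U$. The paths of any such strategy that start in $U$ stay in $U$. Their weights are bounded from below by a common constant, because every reachable cycle in the product of the graph with the strategy has weight $\ge0$.

**QaSTels.** We represent a QaSTel by its weight function $u:E\to\mathbb Z$, called its *counter*, and its activation function $\theta:E_0\to\mathbb N\cup\{\infty\}$. With initial credit $c\in\mathbb N$, it permits the edge $e$ after the path $h$ if $c+u(h)\ge\theta(e)$.

## 3 Compositions of QaSTels

Consider a family $(u_j,\theta_j)_{j\in[1;r]}$ of QaSTels and a credit $c$. A Player 0 edge is *active* if all members permit it. A path is *$c$-compliant* if it starts in $U$ and each of its Player 0 edges is active when taken. Increasing $c$ preserves compliance.

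**Definition 1 (Composition).** Let $\varepsilon\ge0$. A family of QaSTels is an *$\varepsilon$-composition* for $(G,w)$ if, for some $c_0$, it is

- **(C1)** *non-blocking*: for $c\ge c_0$, every finite $c$-compliant path has a $c$-compliant extension by one edge;
- **(C2)** *winning up to $\varepsilon$*: for $c\ge c_0$, every $c$-compliant play $\rho$ satisfies $\mathrm{mp}_i(\rho)\ge-\varepsilon W$ for all $i$;
- **(C3)** *f-maximally permissive*: for every finite-memory strategy that wins from $U$, there is a $c$ such that all its plays from $U$ are $c$-compliant.

A *composition* is a $0$-composition. We write $\kappa_\varepsilon(G,w)$ for the least size of an $\varepsilon$-composition, and $\kappa=\kappa_0$.

For $k=1$, the optimal QaSTel of [1] is a composition. Condition (C1) lets a controller pick any active edge at runtime without looking ahead. The counters $u_j$ are arbitrary and need not be linear combinations of the objectives. The credit $c_0$ is also arbitrary, whereas [1] uses $W\cdot|V|$. Both freedoms make the lower bounds stronger.

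## 4 Lower Bounds for Compositions

We first build games in which the right move at one node alternates exponentially often as the relative importance of the objectives varies. We then show that every alternation costs a counter.

**Folding Games.** Let $n,k\ge2$. In the game $F_{n,k}$, Player 0 owns $s$, $p$ and the nodes $p^i_\ell$, and Player 1 owns $q$ and the nodes $q^i_\ell$. Here $i\in[1;k-1]$ and $\ell\in[0;n-1]$. The edges are as follows.

| Edges | Weight |
|---|---|
| $s\to p$ | $-\mathbf e_k$ |
| $s\to q$ | $+\mathbf e_k$ |
| $p\to p^i_{n-1}$ and $q\to q^i_{n-1}$ | $0$ |
| $p^i_\ell\to p^i_{\ell-1}$ and $q^i_\ell\to p^i_{\ell-1}$, for $\ell\ge1$ | $-2^{n-\ell}\mathbf e_k$ |
| $p^i_\ell\to q^i_{\ell-1}$ and $q^i_\ell\to q^i_{\ell-1}$, for $\ell\ge1$ | $+2^{n-\ell}\mathbf e_k$ |
| $p^i_0\to s$ | $+2^n\mathbf e_i$ |
| $q^i_0\to s$ | $-2^n\mathbf e_i$ |

The game has $2n(k-1)+3$ nodes and $W=2^n$. The robot example is $F_{2,2}$.

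Every cycle passes through $s$. A *round* is a simple cycle from $s$ to $s$, and has $n+2$ edges. A *loop* is a nonempty concatenation of rounds. Exchanging the letters $p$ and $q$ turns a round into its *mirror*, which has the opposite weight.

For $t\in T:=[0,2^n]^{k-1}$, put
$$\lambda(t)=(t_1/2^n,\dots,t_{k-1}/2^n,1),\qquad A(t)=\max_i\ \mathrm{dist}(t_i,\,2+4\mathbb Z).$$
Suppose that Player 0 maximizes and Player 1 minimizes the $\lambda(t)\cdot w$-weight of one round. Let $\mathrm{val}_t(e)$ be the value when the round starts with the edge $e$.

**Lemma 1.** *In $F_{n,k}$ the following hold.*

*(a) $\mathrm{val}_t(s,p)=A(t)-1$ and $\mathrm{val}_t(s,q)=1-A(t)$ for all $t\in T$.*

*(b) $U=V$.*

*(c) If $\gamma$ is a loop with $w(\gamma)\ge0$, then $\gamma^\omega$ is a play of a finite-memory strategy that wins from $V$.*

**Counting Counters.** By Lemma 1, the edge $(s,p)$ is bad at the points of a grid and indispensable on the walls between them. Permissiveness assigns a direction $\lambda_j$ to each counter. For each grid point $z$, we consider reachable counter values that are lowest in the direction $\lambda(z)$. Some counter must forbid $(s,p)$ there. If a wall separated its direction from $\lambda(z)$, it would also forbid $(s,p)$ at the lowest values for that wall, and the family would block. Hence each cell of the grid needs its own counter. A linear program lets us disregard the counters that are far from linear combinations of the objectives.

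**Theorem 1.** *Let $n,k\ge2$.*

*(a) If $0\le\varepsilon<1/(8k^2(n+2)2^n)$, then $\kappa_\varepsilon(F_{n,k})\ge2^{(n-2)(k-1)}$.*

*(b) $\kappa(F_{n,2})\ge2^{n-1}+1$.*

Taking $n=3$, or the largest $n$ that a given $\varepsilon$ allows, gives the following.

**Corollary 1.** *(a) For every $k\ge2$, some game with $k$ objectives, $6k-3$ nodes and $W=8$ has $\kappa_\varepsilon\ge2^{k-1}$ for all $\varepsilon<1/(320k^2)$.*

*(b) For fixed $k\ge2$ and all sufficiently small $\varepsilon>0$, some game with $k$ objectives and $O(\log(1/\varepsilon))$ nodes has $\kappa_\varepsilon=\Omega\big((\varepsilon\log(1/\varepsilon))^{-(k-1)}\big)$.*

*Remark 1.* Adding unsafe or co-live edges, as in the mixed templates of [1], does not help. The loop consisting of all rounds has weight zero. By Lemma 1(c), a permissive template must therefore admit a play that uses every edge infinitely often.

## 5 Synthesizing Compositions

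We now show that these bounds are close to the truth. For rational $\varepsilon\in[0,1]$, let $w^\varepsilon=w+\varepsilon W\mathbf 1$. Let $\Delta=\{\lambda\in\mathbb R^k_{\ge0}:\lambda\cdot\mathbf 1=1\}$. Given $\lambda\in\Delta$ and $g:U\to\mathbb Q$, a positional strategy $\sigma$ *supports* $(\lambda,g)$ if every edge $(v,v')$ with $v\in U$ that is consistent with $\sigma$ satisfies
$$v'\in U\quad\text{and}\quad g(v)+\lambda\cdot w^\varepsilon(v,v')\ge g(v').$$

We keep the energy vector inside a large polyhedron, using one QaSTel per facet. Facets without a common vertex are then far apart, so their QaSTels never conflict.

**Lemma 2.** *Let $Q\subseteq\mathbb Q^k$ be finite and nonempty. Let $Z=\mathrm{conv}(Q)+\mathbb R^k_{\ge0}$ have the facet inequalities $\lambda_j\cdot x\ge b_j$, where $\lambda_j\in\Delta$ and $j\in[1;r]$. Let $g_1,\dots,g_r:U\to\mathbb Q$. Suppose that for each vertex $z$ of $Z$, one positional strategy supports all pairs $(\lambda_j,g_j)$ whose facet contains $z$. Then $\kappa_\varepsilon(G,w)\le r$.*

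Suitable polyhedra arise as Minkowski sums with one summand per node.

**Theorem 2.** *Let $(G,w)$ be a game with $k\ge2$ objectives.*

*(a) A composition exists.*

*(b) If $k=2$ and Player 0 has $N$ positional strategies, then $\kappa(G,w)\le N+1$.*

*(c) For $0<\varepsilon\le1$, we have $\kappa_\varepsilon(G,w)\le C_k\,(|V|/\varepsilon)^{k-1}$, where $C_k$ depends only on $k$.*

In $F_{n,2}$, Player 0 has a binary choice at $n$ nodes and no other choice. Together with Theorem 1 and Corollary 1, this gives the following.

**Corollary 2.** *For $N=2^n\ge4$, the maximum of $\kappa$ over two-objective games with $N$ positional strategies lies between $N/2+1$ and $N+1$. For fixed $k\ge2$, no bound $\kappa_\varepsilon\le\mathrm{poly}(|V|)\cdot\varepsilon^{-a}$ with $a<k-1$ holds for all games and all $\varepsilon\in(0,1]$.*

*Remark 2.* Theorem 2 counts QaSTels and does not bound their weights, thresholds or initial credit. For $k\ge3$ and $\varepsilon=0$ it gives only finiteness. We do not claim that the dependence on $|V|$ in (c) is optimal.

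## 6 Templates with Modes and Boolean Guards

One may suspect that Theorem 1 reflects only the weakness of conjunctions. We therefore consider a richer format.

A *guarded template* has $M$ modes, one of them initial, any number of counters $u_j:E\to\mathbb Z$, and $S$ tests of the form $c+u_j(h)\ge\theta$ with $\theta\in\mathbb Z$. At a Player 0 node, the set of allowed edges is an arbitrary function of the node, the mode and the test outcomes. At a Player 1 node, all edges are allowed. The next mode is an arbitrary function of the mode, the test outcomes and the edge taken.

In $F_{n,2}$, call a credit $c$ *safe* if every finite allowed path from $s$ has an allowed extension, and the $w$-weights of these paths are bounded from below by a common constant.

**Theorem 3.** *Suppose that a guarded template for $F_{n,2}$ with $M$ modes and $S$ tests satisfies one of the following conditions.*

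*(a) All counters are linear combinations of $w_1,w_2$, and some credit is safe.*

*(b) For every finite-memory strategy that wins from $V$, some safe credit allows all its plays from $s$.*

*Then $M\big(1+2SM(2n+3)\big)\ge2^{n-1}+1$.*

Case (a) does not assume permissiveness. It shows that even one winning strategy in a two-dimensional energy game can require exponential size, when written as an automaton with linear tests on the current energy levels.

## A Missing Proofs

### A.1 Proof of Lemma 1

(a) Put $a_0(\tau)=\tau$ and $a_\ell(\tau)=|a_{\ell-1}(\tau)-2^{n-\ell}|$. By induction on $\ell$, the rest of the round has value $a_\ell(t_i)$ from $p^i_\ell$ and value $-a_\ell(t_i)$ from $q^i_\ell$. Indeed, for $\ell\ge1$ the two options at either node are worth $\pm(a_{\ell-1}(t_i)-2^{n-\ell})$.

A second induction shows that, for $\ell\ge1$ and $\tau\in[0,2^n]$, the number $a_\ell(\tau)$ is the distance from $\tau$ to the odd multiples of $2^{n-\ell}$. So $p$ has value $A(t)$ and $q$ has value $-A(t)$. Adding the weight of the first edge gives the claim.

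(b) Every round has weight $\pm(2^n\mathbf e_i-m\mathbf e_k)$ for some $i<k$ and some odd $m\in[1;2^n-1]$. After reaching $s$, Player 0 stores the current round and a vector $t\in\{0,2,\dots,2^n\}^{k-1}$, initially $0$. She plays each round optimally for $\lambda(t)$. By (a), its scalarized weight $\pm(t_i-m)$ is nonnegative. She then updates $t$ as follows.

- If the sign is $+$, then $1\le m\le t_i-1$. The weight is at least $2^n\mathbf e_i-(t_i-1)\mathbf e_k$, and she decreases $t_i$ by $2$.
- If the sign is $-$, then $t_i+1\le m\le2^n-1$. The weight is at least $-2^n\mathbf e_i+(t_i+1)\mathbf e_k$, and she increases $t_i$ by $2$.

In both cases the new vector $t'$ is in range, and the stated lower bound equals $\Phi(t')-\Phi(t)$, where
$$\Phi(t)=\sum_{i<k}\Big(-2^{n-1}t_i\,\mathbf e_i+\tfrac14t_i^2\,\mathbf e_k\Big).$$
These bounds telescope. Hence the accumulated weight is bounded from below, and the strategy wins.

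(c) Follow $\gamma^\omega$ for as long as the play agrees with it, and otherwise switch to the strategy from (b). ∎

### A.2 Proof of Theorem 1

Let $(u_j,\theta_j)_{j\in[1;r]}$ be an $\varepsilon$-composition. Put $\eta=\varepsilon(n+2)2^n$, so that $8k^2\eta<1$. Let $\Omega$ be the set of rounds. For $f\in\mathbb Q^\Omega_{\ge0}$, write $w(f)=\sum_\rho f(\rho)w(\rho)$, and likewise for other weight functions. Every nonzero $f$ has a positive multiple that counts the rounds of a loop.

Let $f_0$ be the uniform distribution on $\Omega$. By mirroring, $w(f_0)=0$. Each edge lies on a uniformly random round with probability at least $1/(4k)$.

**Step 1: Directions of counters.** Let $\gamma$ be a loop with $w(\gamma)\ge0$. By Lemma 1(c) and (C3), $\gamma^\omega$ is compliant for some credit. For the loop consisting of all rounds, this shows that all thresholds are finite. Since thresholds are nonnegative and $s\in V_0$, it also shows that $u_j(\gamma)\ge0$.

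Thus $w(f)\ge0$ implies $u_j(f)\ge0$. By Farkas' lemma, we can fix $\lambda_j\in\mathbb Q^k_{\ge0}$ such that
$$d_j:=u_j-\lambda_j\cdot w\quad\text{is nonnegative on every round.}\tag{1}$$

Conversely, suppose that $u_j(\gamma)\ge0$ for all $j$. As the thresholds are finite, $\gamma^\omega$ is compliant for all large credits. So (C2) gives
$$u_j(f)\ge0\text{ for all }j\quad\Longrightarrow\quad w(f)\ge-\eta\|f\|_1\mathbf 1.\tag{2}$$

**Step 2: Selecting counters.** Fix $z\in\{0,2,\dots,2^n\}^{k-1}$, so that $A(z)\in\{0,2\}$. Minimize $\lambda(z)\cdot w(f')$ over all probability distributions $f'$ on $\Omega$, subject to $u_j(f_0+f')\ge0$ for all $j$. This linear program is feasible, since $f'=f_0$ qualifies. Take a rational optimum $f'$, and put
$$f=f_0+f',\qquad J=\{j:u_j(f)=0\},\qquad u_J=(u_j)_{j\in J}.$$

Call a pair $(\alpha,\lambda)\in\mathbb R^J_{\ge0}\times\mathbb R^k_{\ge0}$ *matched* if
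$$\alpha\cdot u_J(\rho)\le\lambda\cdot w(\rho)+8k\eta\|\lambda\|_1\quad\text{for all }\rho\in\Omega.$$
The matched pairs form a convex cone, because $\|\cdot\|_1$ is linear on the nonnegative orthant. We exhibit two kinds of matched pairs.

First, duality and complementary slackness give $\mu\in\mathbb Q^J_{\ge0}$ and $\nu\in\mathbb Q$ such that $\lambda(z)\cdot w(\rho)-\mu\cdot u_J(\rho)\ge\nu$ for all $\rho$, with equality on the support of $f'$. Using $w(f_0)=0$, $u_J(f)=0$, $u_J(f_0)\ge0$ and (2), we get
$$\nu=\lambda(z)\cdot w(f')-\mu\cdot u_J(f')=\lambda(z)\cdot w(f)+\mu\cdot u_J(f_0)\ge-2\eta\|\lambda(z)\|_1.$$
So $(\mu,\lambda(z))$ is matched.

Second, let $j\in J$ and $\rho\in\Omega$. Subtracting $1/(4k)$ along $\rho$ from the edge frequencies of $f_0$ leaves a nonnegative circulation, which decomposes into rounds. By (1) and (2),
$$\frac{d_j(\rho)}{4k}\le d_j(f_0)\le d_j(f)=-\lambda_j\cdot w(f)\le2\eta\|\lambda_j\|_1.$$
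So $(\mathbf e_j,\lambda_j)$ is matched, where $\mathbf e_j$ is the unit vector in $\mathbb R^J$.

**Step 3: Lowest reachable values.** Let $\gamma$ be a loop whose round counts are a multiple of $f$. Then $u_j(\gamma)=0$ for $j\in J$, and $u_j(\gamma)>0$ for $j\notin J$. Fix $c\ge c_0$ that is at least every threshold and makes $\gamma^\omega$ compliant.

Let $R$ be the set of all $x\in\mathbb Z^J$ such that, for every $L$, some $c$-compliant loop $h$ has $u_J(h)=x$ and $u_j(h)\ge L$ for all $j\notin J$. The powers of $\gamma$ show that $0\in R$.

An edge $e$ leaving $s$ is *open at $x$* if $c+x_j\ge\theta_j(e)$ for all $j\in J$. By (C1), some edge is open at each $x\in R$. In particular, $x\ge-c\mathbf 1$. By Dickson's lemma, $R$ has finitely many minimal elements, so for every $\alpha\ge0$ the function $\alpha\cdot x$ attains a minimum on $R$.

*Claim.* Let $t\in T$, let $(\alpha,\lambda(t))$ be matched, and let $x$ minimize $\alpha\cdot x$ on $R$. If $\mathrm{val}_t(e)=-1$, then $e$ is not open at $x$.

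Suppose that $e$ is open. Take a witness $h$ for $x$ with $L$ so large that the counters outside $J$ stay above all thresholds for one more round. Play a round that starts with $e$. Let Player 1 play optimally for $\lambda(t)$, and let Player 0 take active edges, which exist by (C1). The resulting round $\rho$ satisfies $\lambda(t)\cdot w(\rho)\le-1$.

The same round is a compliant extension of every witness for $x$ with larger $L$. Hence $x+u_J(\rho)\in R$. But $\|\lambda(t)\|_1\le k$, so $\alpha\cdot u_J(\rho)\le-1+8k^2\eta<0$. This contradicts minimality and proves the claim.

**Step 4: No counter acts across a wall.** Let $e$ be the edge with $\mathrm{val}_z(e)=-1$, and let $x$ minimize $\mu\cdot x$ on $R$. By the claim, some $j=j(z)\in J$ satisfies
$$c+x_j<\theta_j(e).\tag{3}$$
Then $x_j<0$, so $\lambda_j\ne0$ by (1). We show:

$(*)$ *The segment from $\lambda(z)$ to $\lambda_{j(z)}$ contains no positive multiple of a vector $\lambda(y)$ with $y\in T$ and $A(y)=2-A(z)$.*

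Suppose that $(1-a)\lambda(z)+a\lambda_j=b\lambda(y)$ for such a $y$, with $a\in[0,1]$ and $b>0$. Then $a>0$, since $y\ne z$. Put $\alpha=(1-a)\mu+a\mathbf e_j$. By Step 2, $(\alpha/b,\lambda(y))$ is matched.

Let $x'$ minimize $\alpha\cdot x'$ on $R$. The edge other than $e$ has value $-1$ at $y$, so by the claim it is not open at $x'$. Therefore $e$ is open at $x'$, and (3) gives $x'_j>x_j$. Also $\mu\cdot x'\ge\mu\cdot x$. Together these yield $\alpha\cdot x'>\alpha\cdot x$, a contradiction.

**Part (a).** For $z\in\{2,6,\dots,2^n-2\}^{k-1}$, consider the open cone
$$K_z=\{b\lambda(t):b>0,\ \|t-z\|_\infty<2\}.$$
We have $A(z)=0$. Every nonzero boundary point of $K_z$ is a positive multiple of some $\lambda(y)$ with $y\in T$ and $A(y)=2$. The segment in $(*)$ starts in $K_z$ and avoids $0$, so $\lambda_{j(z)}\in K_z$. These $2^{(n-2)(k-1)}$ cones are pairwise disjoint, and the directions $\lambda_j$ were fixed independently of $z$. Hence $r\ge2^{(n-2)(k-1)}$.

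**Part (b).** Let $k=2$ and $\varepsilon=0$. By (2), $f'=f_0$ is optimal in Step 2 for every $z$. So we can use the same $J$, $c$ and $R$ for all $z\in\{0,2,\dots,2^n\}$. Write $e^z$ and $x^z$ for the edge and the minimizer from Step 4. We show that $z\mapsto j(z)$ is injective. Suppose that $z<z'$ and $j(z)=j(z')=j$.

If $z'-z\equiv2\pmod4$, then $e^z\ne e^{z'}$. Since $e^{z'}$ is not open at $x^{z'}$, the edge $e^z$ is open there. So (3) gives $x^z_j<x^{z'}_j$. By symmetry $x^{z'}_j<x^z_j$, which is impossible.

If $z'-z\equiv0\pmod4$, write $\lambda_j=(\beta_1,\beta_2)$ and put $\tau=2^n\beta_1/\beta_2\in[0,\infty]$. Applying $(*)$ to $z$ with $y=z+2$ gives $\tau<z+2$. Applying it to $z'$ with $y=z'-2$ gives $\tau>z'-2\ge z+2$. This is impossible as well.

Hence $r\ge2^{n-1}+1$. ∎

### A.3 Proof of Lemma 2

Translate $Z$ by a multiple of $\mathbf 1$ so that all $b_j$ are positive. There is a $\delta>0$ with the following property: whenever $\lambda_j\cdot y\ge b_j-\delta$ for all $j$, the facets with $\lambda_j\cdot y\le b_j+\delta$ have a common vertex.

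To see this, consider a set of facets without a common point. The least $\delta\ge0$ for which the corresponding inequalities are feasible is the attained optimum of a linear program, and is therefore positive. There are finitely many such sets, and every nonempty face of $Z$ contains a vertex.

Let $\Gamma=\max_{j,v}|g_j(v)|+2W$. Choose an integer $K$ with $K\delta\ge\Gamma$ and $Kb_j\ge\Gamma$ for all $j$. Choose an integer $D>0$ that makes all $u_j:=D\lambda_j\cdot w^\varepsilon$ integral. Put
$$\theta_j(v,v')=\big\lceil D\,(Kb_j+g_j(v'))\big\rceil-u_j(v,v')$$
if $v'\in U$, and $\theta_j(v,v')=\infty$ otherwise. These thresholds are nonnegative by the choice of $K$.

For a credit $c$ and a path $h$, let $x(h)=(c/D)\mathbf 1+w^\varepsilon(h)$. Then $c+u_j(h)=D\lambda_j\cdot x(h)$. For $v\in U$, let
$$Z_v=\{x:\lambda_j\cdot x\ge Kb_j+g_j(v)\text{ for all }j\}.$$
A Player 0 edge $e=(v,v')$ is active after $h$ exactly when $v'\in U$ and $x(h)+w^\varepsilon(e)\in Z_{v'}$.

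We show by induction that, for large $c$, every compliant path $h$ ends in a node $v\in U$ with $x(h)\in Z_v$. This holds for paths of length zero. Suppose that $x\in Z_v$. Then $y=x/K$ satisfies $\lambda_j\cdot y\ge b_j-\delta$ for all $j$. So one strategy $\sigma$ supports all pairs $(\lambda_j,g_j)$ with $\lambda_j\cdot y\le b_j+\delta$. If there are no such pairs, take the strategy of any vertex.

Let $e=(v,v')$ be consistent with $\sigma$, so that $v'\in U$. For the indices just mentioned,
$$\lambda_j\cdot(x+w^\varepsilon(e))\ge Kb_j+g_j(v)+\lambda_j\cdot w^\varepsilon(e)\ge Kb_j+g_j(v').$$
For the other indices,
$$\lambda_j\cdot(x+w^\varepsilon(e))\ge Kb_j+K\delta-2W\ge Kb_j+g_j(v').$$
Thus all Player 1 edges preserve the invariant, and Player 0 always has an active edge. Active edges preserve the invariant by construction. This proves (C1).

The unit vectors are among the facet normals of $Z$. So $w^\varepsilon(h)$ is bounded from below on compliant paths, which gives (C2).

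Finally, a finite-memory strategy that wins from $U$ stays in $U$ and keeps $w$, and hence every $u_j$, bounded from below. For large $c$, all its plays from $U$ are compliant. This is (C3). ∎

### A.4 Proof of Theorem 2

**A sufficient condition.** Let $P_v\subseteq\mathbb Q^k$ be finite and nonempty for each $v\in U$, and put $g_\lambda(v)=\min_{x\in P_v}\lambda\cdot x$. Suppose that each $x\in P_v$ comes with a set $E(v,x)$ of edges from $v$ into $U$. This set consists of one edge if $v\in V_0$, and of all outgoing edges if $v\in V_1$. Suppose further that, for all $\lambda\in\Delta$ and $(v,v')\in E(v,x)$,
$$\lambda\cdot x=g_\lambda(v)\quad\Longrightarrow\quad g_\lambda(v)+\lambda\cdot w^\varepsilon(v,v')\ge g_\lambda(v').\tag{4}$$

Then Lemma 2 applies to $Q=\sum_{v\in U}P_v$ with $g_j=g_{\lambda_j}$. Indeed, a vertex of $Z$ has the form $z=\sum_vx_v$ with $x_v\in P_v$. If facet $j$ contains $z$, then each $x_v$ minimizes $\lambda_j$ on $P_v$. So the strategy given by the sets $E(v,x_v)$ supports $(\lambda_j,g_j)$.

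**Part (a).** Let $\varepsilon=0$, and fix a finite-memory strategy $\pi$ that wins from $U$. Let $R_v$ be the set of weights of $\pi$-paths from $U$ that end in $v$. For $v\in U$, this set contains $0$ and is bounded from below. Let $P_v$ be its finite set of minimal elements.

For $x\in P_v$, choose a path witnessing $x$, and let $E(v,x)$ consist of the edges that continue it consistently with $\pi$. Then $x+w(v,v')\in R_{v'}$ for each $(v,v')\in E(v,x)$, which implies (4).

**Part (b).** List the facets of the polygon from (a) in order, from the normal $(0,1)$ to the normal $(1,0)$. Any two consecutive pairs $(\lambda_j,g_j)$ have a common supporting strategy. Take a shortest subsequence that has this property and retains the first and last facets.

No strategy serves two different steps of this subsequence, since otherwise the entries between the start of the first step and the end of the second could be removed. So at most $N+1$ entries remain. Their inequalities define a polygon of the form required by Lemma 2. Each inequality is still a facet, and the vertices are the intersections of consecutive facets. Lemma 2 gives $\kappa\le N+1$.

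**Part (c).** By decreasing $\varepsilon$ by at most a factor of two, we may assume that $1/\varepsilon$ is an integer. Let $L=2k/\varepsilon$ and $\Lambda=\{\mu\in\Delta:L\mu\in\mathbb Z^k\}$. Every $\lambda\in\Delta$ is within Euclidean distance $\sqrt k/L$ of $\Lambda$.

For each $\mu\in\Lambda$, choosing minimizers in (a) gives a function $\varphi_\mu:U\to\mathbb Q$ and a positional strategy $\sigma_\mu$ that supports $(\mu,\varphi_\mu)$ for the unshifted weights $w$. Choose an integer $H$ with $3kH/L^2>2\max_{\mu,v}|\varphi_\mu(v)|$. We now take
$$P_v=\{x_{v,\mu}:\mu\in\Lambda\},\qquad x_{v,\mu}=\big(\varphi_\mu(v)+H\|\mu\|_2^2\big)\mathbf 1-2H\mu,$$
and let $E(v,x_{v,\mu})$ consist of the edges at $v$ that are consistent with $\sigma_\mu$. For $\lambda\in\Delta$,
$$\lambda\cdot x_{v,\mu}=\varphi_\mu(v)+H\|\lambda-\mu\|_2^2-H\|\lambda\|_2^2.$$

Suppose that $x_{v,\mu}$ minimizes $\lambda$ on $P_v$. Comparison with a nearest grid point and the choice of $H$ give $\|\lambda-\mu\|_2\le2\sqrt k/L$. Hence $\|\lambda-\mu\|_1\le\varepsilon$, and $\lambda\cdot w^\varepsilon(e)\ge\mu\cdot w(e)$ for every edge $e$. For $e=(v,v')\in E(v,x_{v,\mu})$, we obtain
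$$\lambda\cdot x_{v,\mu}+\lambda\cdot w^\varepsilon(e)\ge\lambda\cdot x_{v',\mu}\ge g_\lambda(v').$$
This is (4), so it remains to count the facets of $Z$.

The facet with normal $\lambda$ is the sum of the convex hulls of the $\lambda$-minimizers in the sets $P_v$, plus the cone generated by $\{\mathbf e_i:\lambda\cdot\mathbf e_i=0\}$. Therefore $\lambda\in\Delta$ is determined by $k-1$ linearly independent vectors orthogonal to it. Each of them is a unit vector or a difference $x_{v,\mu}-x_{v,\mu'}$ of two minimizers.

All grid points $\mu,\mu'$ that occur lie within distance $3\sqrt k/L$ of a grid point nearest to $\lambda$. Once that point is fixed, there are at most $B=(6\sqrt k+1)^k$ candidates for each. The number of facets is thus at most
$$(L+1)^{k-1}\big(|V|B^2+k\big)^{k-1}\le C_k\,(|V|/\varepsilon)^{k-1}.\qquad∎$$

### A.5 Proof of Theorem 3

**Reduction to tests in the plane.** Call a counter *tied* if it vanishes on every loop of weight zero, and *free* otherwise.

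A tied counter $u_j$ takes opposite values on mirror rounds. Any nontrivial integer relation $\sum_\rho a_\rho w(\rho)=0$ yields a loop of weight zero, after replacing the rounds with negative coefficients by their mirrors. Hence $\sum_\rho a_\rho u_j(\rho)=0$ as well. It follows that $u_j=\lambda_j\cdot w$ on all rounds, for some $\lambda_j\in\mathbb Q^2$. For a path $h$ from $s$ to $v$, appending a fixed path back to $s$ shows that $u_j(h)-\lambda_j\cdot w(h)$ depends only on $v$.

If there are no free counters, which includes case (a), fix any safe credit. Otherwise we are in case (b). For each free counter, choose a loop of weight zero on which it does not vanish. Concatenate these loops with positive multiplicities that avoid finitely many hyperplanes. This gives a loop $\gamma$ of weight zero with $u_j(\gamma)\ne0$ for all free $j$. By Lemma 1(c), we can fix a safe credit that allows $\gamma^\omega$.

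A *state* is a pair $a=(v,m)$ of a node and a mode. Let $R_a$ be the set of all $x\in\mathbb Z^2$ such that, for every $L$, some allowed path $h$ from $s$ ends in state $a$, has weight $x$, and satisfies $u_j(h)\cdot\mathrm{sign}(u_j(\gamma))\ge L$ for all free $j$.

Some set $R_{(s,m)}$ contains $0$: use the empty path if no counter is free, and otherwise a mode that recurs after the powers of $\gamma$. We discard all states with $R_a=\emptyset$. By safety, each $R_a$ is bounded from below.

For witnesses of $x\in R_a$ with large $L$, the tests on free counters have fixed outcomes. The tests on tied counters are affine inequalities in $x$. These outcomes determine a nonempty set of transitions $a\xrightarrow{e}a'$, which includes all outgoing edges at a Player 1 node. Each such transition satisfies
$$x+w(e)\in R_{a'}.\tag{5}$$

**Few changes of test outcomes.** For $t\in\{0,2,\dots,2^n\}$, let $x_a(t)$ minimize $\lambda(t)$ on $R_a$. Extend $\lambda(\tau)=(\tau/2^n,1)$ to all real $\tau$, and let $d=x_a(t+2)-x_a(t)$.

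The affine function $\tau\mapsto\lambda(\tau)\cdot d$ is nonnegative at $t$ and nonpositive at $t+2$. So it is nonnegative for $\tau\le t$ and nonpositive for $\tau\ge t+2$, and the first coordinate of $d$ is nonpositive. Every vector in $\mathbb R^2$ is a real multiple of $(1,0)$ or of some $\lambda(\tau)$. Hence every linear function of $x_a(t)$ changes its direction of monotonicity at most once as $t$ increases.

Each test therefore changes its outcome at most twice per state. There are at most $M(2n+3)$ states. So the $2^{n-1}+1$ values of $t$ split into at most $1+2SM(2n+3)$ blocks of consecutive values, within which the transitions determined by $x_a(t)$ are constant for every $a$.

**Each block has at most $M$ values.** Consider a block with endpoints $t'<t''$. Let $H_a$ be the affine function that agrees with $\lambda(t)\cdot x_a(t)$ at $t'$ and at $t''$. By (5), every transition $a\xrightarrow{e}a'$ of the block satisfies
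$$H_{a'}(t)\le H_a(t)+\lambda(t)\cdot w(e)\tag{6}$$
at both endpoints, and hence on all of $[t',t'']$.

Order the modes, and let $m(t)$ be the first mode that minimizes $H_{(s,m)}(t)$. Suppose that a transition from $(s,m(t))$ uses the edge $e$. Continue along transitions of the block for one round, with Player 1 playing optimally for $\lambda(t)$. Summing (6) shows that the round ends in a state $(s,m')$ with
$$H_{(s,m')}(t)\le H_{(s,m(t))}(t)+\mathrm{val}_t(e).$$
By minimality, $\mathrm{val}_t(e)\ge0$.

By Lemma 1(a), exactly one edge at $s$ has nonnegative value at each even $t$, and this edge changes from $t$ to $t+2$. So $m(t)\ne m(t+2)$ within the block. Since the functions $H_{(s,m)}$ are affine, each mode is the first minimizer on an interval of real numbers. Each mode therefore occurs at most once among the values of the block.

It follows that $2^{n-1}+1\le M\big(1+2SM(2n+3)\big)$. ∎
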